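# A short proof of asymptotic optimality for model averaging in linear mixed-effects models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This article revisits the optimality theorem of Zhang, Zou and Liang (2014) for Gaussian linear mixed-effects models. Under regularity conditions on the candidate risks and the estimated covariance parameters, that theorem says that weights chosen by unbiased risk estimation asymptotically attain the smallest possible squared loss. We give a short, self-contained proof. It uses two inner products for each candidate model and needs no uniform approximation of the loss by the risk. Known and estimated error variances are both covered under the original assumptions, and the condition limiting the number of candidates is weakened.

*Some key words*: Asymptotic optimality; Convexity; Linear mixed-effects model; Model averaging; Squared loss.

## 1. INTRODUCTION

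Averaging several fitted models avoids committing to one of them, but requires a rule for the weights. The usual justification of such a rule is asymptotic optimality: its loss, divided by the smallest loss over all weights, tends to one. Li (1987) studied this property for model selection. Hansen (2007) established it for Mallows averaging of nested least squares fits with discrete weights, and Wan et al. (2010) allowed continuous weights and non-nested models. Zhang et al. (2014) extended it to linear mixed-effects models, where the smoothing matrices depend on the response.

The proof of Zhang et al. (2014) follows Li's scheme. It shows that the criterion approximates the loss, and the loss approximates a risk, uniformly in the weights. This leads to twelve uniform convergence statements, four of which are referred to the proof of Wan et al. (2010). Because the loss is quadratic in the weights, that proof must control all pairs of candidates.

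Later work has refined the theory for nonrandom smoothing matrices. Zhang (2021) proved optimality of least squares averaging when the squared number of candidates is negligible relative to the optimal risk, a restriction that Zhang et al. (2014) do not impose. Oracle inequalities for the Mallows criterion were obtained by Bellec (2018, Proposition 7.2) and Peng (2025), and Peng (2026) reached the minimax rates by chaining and Maurey sampling. These inequalities bound an excess loss or risk. To deduce convergence of the ratio of losses, one must still bound the smallest realized loss from below.

In this paper, we obtain that lower bound from the Cauchy–Schwarz inequality. Take the error vector of the average with smallest risk. By convexity, its expected inner product with the error of any candidate is at least that risk. This one vector therefore shows that no average can have a loss of smaller order. Every quantity left to control is linear in the weights, so pairs of candidates never arise, and one elementary Gaussian tail bound suffices.

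We have not seen this lower bound used in the model averaging literature, but the ingredients are familiar. The convexity inequality is the classical characterization of a projection on a convex set; see Lee et al. (1998) for the role of convexity under squared loss. Bounding a linear noise term at the vertices of the simplex is standard in aggregation (Juditsky & Nemirovski, 2000; Bellec, 2018). The tail calculation is of the type in Laurent & Massart (2000). Our treatment of the estimated covariance parameters condenses that of Zhang et al. (2014), and uses a derivative formula of Greven & Kneib (2010), which we rederive. No result from these papers is assumed in the proofs.

## 2. MODEL AVERAGING AND WEIGHT CHOICE

Suppose that $N$ observations from $n$ clusters satisfy

$$
y=\mu+\varepsilon,\qquad \mu=X\beta+Zb,\qquad b\sim N(0,G),\qquad \varepsilon\sim N(0,\sigma^2I_N), \tag{1}
$$

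where $b$ and $\varepsilon$ are independent, the design matrices are nonrandom and $\sigma^2>0$ is fixed. We write $\|\cdot\|$ for the Euclidean norm of a vector and the largest singular value of a matrix. The notation $\Phi_1\preceq\Phi_2$ means that $\Phi_2-\Phi_1$ is nonnegative-definite. Limits are taken as $N\to\infty$.

There are $S$ candidate models, none of which need be correct, and $S$ may grow with $N$. Candidate $s$ has a fixed-effects design $X_s$ of full column rank and a random-effects design $Z_s$. Its random-effects covariance matrix $G_s(\theta)$ is differentiable in a parameter $\theta$ of dimension $J_s$. For a working error variance $\tau>0$, let $\Sigma_s=\tau I_N+Z_sG_s(\theta)Z_s'$, and let $V_s$ be the orthogonal projection on the columns of $\Sigma_s^{-1/2}X_s$. The best linear unbiased predictor of $\mu$ under this candidate is $P_s(\theta,\tau)y$, where

$$
P_s(\theta,\tau)=I_N-\tau\Sigma_s^{-1/2}(I_N-V_s)\Sigma_s^{-1/2}
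=I_N-\tau F_s(F_s'\Sigma_sF_s)^{-1}F_s'. \tag{2}
$$

Here the columns of $F_s$ form a basis of the null space of $X_s'$. The second expression, familiar from restricted maximum likelihood, holds because $I_N-V_s$ is the orthogonal projection on the columns of $\Sigma_s^{1/2}F_s$. Since $\tau I_N\preceq\Sigma_s$, the first expression gives

$$
0\preceq P_s(\theta,\tau)\preceq I_N. \tag{3}
$$

Let $\hat\theta_s$ be the estimator of $\theta$ in candidate $s$, and put

$$
\hat P_s=P_s(\hat\theta_s,\tau),\qquad \rho_s=\mathrm{tr}\{\partial(\hat P_sy)/\partial y'\}.
$$

The derivative accounts for the dependence of $\hat\theta_s$ on $y$, with $\tau$ held fixed. For $w$ in the simplex $\mathcal W=\{w\in[0,1]^S:\sum_sw_s=1\}$, the loss and the weight choice criterion are

$$
L_\tau(w)=\Big\|\sum_sw_s\hat P_sy-\mu\Big\|^2,\qquad
C_\tau(w)=\Big\|y-\sum_sw_s\hat P_sy\Big\|^2+2\tau\sum_sw_s\rho_s. \tag{4}
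$$

When $\sigma^2$ is known, take $\tau=\sigma^2$, write $L=L_{\sigma^2}$, and let $\hat w$ minimize $C_{\sigma^2}$ over $\mathcal W$.

**THEOREM 1.** *If model* (1) *and Assumption* A1 *of the Appendix hold, then*

$$
\frac{L(\hat w)}{\inf_{w\in\mathcal W}L(w)}=1+o_p(1).
$$

When $\sigma^2$ is unknown, an estimator $\hat\sigma^2$ is substituted for $\tau$ after the differentiation. Write $\tilde L=L_{\hat\sigma^2}$, and let $\tilde w$ minimize $C_{\hat\sigma^2}$ over $\mathcal W$.

**THEOREM 2.** *If model* (1) *and Assumption* A2 *of the Appendix hold, then*

$$
\frac{\tilde L(\tilde w)}{\inf_{w\in\mathcal W}\tilde L(w)}=1+o_p(1).
$$

The Appendix shows that our assumptions follow from the corresponding ones of Zhang et al. (2014). These results therefore contain their Theorems 1 and 2 in full.

## 3. EXAMPLES

Two analytical examples show what is gained by avoiding pairs of candidates. Neither is needed for the theorems. As in the Appendix, $R_s$ is the risk of candidate $s$ and $\xi_N$ is the smallest risk of an average, both computed at the limits $\theta_s^*$ of the $\hat\theta_s$.

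*Example* 1. Suppose that the cluster sizes are bounded and $\|\mu\|^2=O_p(N)$. Suppose also that every candidate has a random intercept, and that the eigenvalues of every $G_s(\theta_s^*)$ are at least a constant $\gamma>0$. Let $\Pi$ be the projection of rank $n$ that replaces each observation by its cluster mean, and let $q=\gamma/(\sigma^2+\gamma)$.

At $(\theta_s^*,\sigma^2)$ we have $\sigma^2I_N+\gamma\Pi\preceq\Sigma_s$, so (2) gives $q\Pi\preceq P_s(\theta_s^*,\sigma^2)$. Every average of these matrices thus has $n$ eigenvalues not smaller than $q$, and $\xi_N\geqslant\sigma^2q^2n$. Also $\max_sR_s\leqslant\|\mu\|^2+\sigma^2N=O_p(n)$. Hence our Condition (A1) holds whenever $\log S=o(n)$, although the other conditions must still be checked. Because $R_s\geqslant\xi_N$, the original condition, displayed as (A7) below, forces $S^2=o(n^\kappa)$ for some fixed $\kappa$.

*Example* 2. Consider Mallows averaging of least squares fits, so that $\mu$ is nonrandom and the $\hat P_s$ are nonrandom orthogonal projections. In place of normality, let the errors be independent with mean zero, known variance $\sigma^2$ and fourth moments bounded by a constant $c_4$. Wan et al. (2010) obtain the conclusion of Theorem 1 when $S\xi_N^{-2}\sum_sR_s\to0$. Peng (2025, Corollary 1) removes the factor $S$ for optimality in terms of risk. Our argument shows that $\xi_N^{-2}\sum_sR_s\to0$ also suffices for optimality in terms of loss. The details are at the end of the Appendix.

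## APPENDIX

### *Assumptions*

The setting is that of Zhang et al. (2014). The dimensions $J_s$ are uniformly bounded, and $\hat\theta_s$ has a probability limit $\theta_s^*$ that is nonrandom given $b$. The covariance matrices $\hat G_s=G_s(\hat\theta_s)$ and $G_s(\theta_s^*)$ are nonnegative-definite. The derivatives entering $\rho_s$ are written $\partial\hat\theta_{s,j}/\partial y=\hat T_{s,j}y$ almost surely, where the matrix $\hat T_{s,j}$ may depend on $y$. Let $\hat K_{s,j}$ be the value of $\partial G_s/\partial\theta_j$ at $\hat\theta_s$.

Throughout, $E$ denotes expectation conditional on $b$. Define

$$
P_s^*=P_s(\theta_s^*,\sigma^2),\qquad e_s^*=P_s^*y-\mu,\qquad R_s=E\|e_s^*\|^2,\qquad
\xi_N=\min_{w\in\mathcal W}E\Big\|\sum_sw_se_s^*\Big\|^2 .
$$

Thus $\xi_N\leqslant R_s$ for every $s$. Like the original conditions, those below presuppose that $\xi_N>0$.

*Assumption* A1. The following hold, where $\lambda_{\min}$ denotes the smallest eigenvalue:

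$$
\sum_s\exp(-\delta\xi_N^2/R_s)=o_p(1)\quad\text{for every }\delta>0, \tag{A1}
$$

$$
\max_{s,j}\|\hat K_{s,j}\|=O_p(1), \tag{A2}
$$

$$
\max_s\lambda_{\min}^{-1}(\hat G_s)=O_p(1)\quad\text{or}\quad\max_s\|Z_s\|^2=O(1), \tag{A3}
$$

$$
N\xi_N^{-1}\max_{s,j}\|\hat T_{s,j}\|=o_p(1), \tag{A4}
$$

$$
N\xi_N^{-1}\max_s\|\hat P_s-P_s^*\|=o_p(1), \tag{A5}
$$

$$
\|\mu\|^2=O_p(N). \tag{A6}
$$

Conditions (A2) and (A4)–(A6) are those of Zhang et al. (2014). In the first alternative of (A3) they ask for the stronger rate $O_p(N^{-1/2})$. In place of (A1) they require, for some fixed integer $\kappa\geqslant1$, that

$$
S\xi_N^{-2\kappa}\sum_sR_s^\kappa\to0\quad\text{almost surely}. \tag{A7}
$$

Since $\exp(-x)\leqslant\kappa!\,x^{-\kappa}$ for $x>0$, Condition (A7) implies (A1), even with its leading factor $S$ deleted.

*Assumption* A2. Conditions (A1)–(A6) hold with $\tau=\hat\sigma^2$ in $\hat P_s$, and with $\hat\theta_s$ denoting the estimator used when $\sigma^2$ is unknown. In addition, as in Zhang et al. (2014),

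$$
\hat\sigma^2-\sigma^2=o_p(1),\qquad N\xi_N^{-1}(\hat\sigma^2-\sigma^2)=o_p(1). \tag{A8}
$$

### *Proof of Theorem* 1

Here $\tau=\sigma^2$, but we keep the two symbols distinct so that the argument also proves Theorem 2. Let $w^*$, a function of $b$, attain the minimum that defines $\xi_N$. Put

$$
u=\sum_sw_s^*e_s^*,\qquad e_s=\hat P_sy-\mu,\qquad
\Delta=\max_s\max\big\{|\varepsilon'e_s-\tau\rho_s|,\ |u'e_s-E(u'e_s^*)|\big\}.
$$

*Step* 1: *it suffices to show that $\Delta/\xi_N=o_p(1)$.* Expanding the square in (4) gives

$$
C_\tau(w)=L_\tau(w)+\|\varepsilon\|^2-2\sum_sw_s(\varepsilon'e_s-\tau\rho_s).
$$

The minimizer $\hat w$ of $C_\tau$ therefore satisfies $L_\tau(\hat w)\leqslant\inf_wL_\tau(w)+4\Delta$.

Since $\mathcal W$ is convex, the function $t\mapsto E\|u+t(e_s^*-u)\|^2$ on $[0,1]$ is smallest at $t=0$. Its derivative there is nonnegative, so $E(u'e_s^*)\geqslant E\|u\|^2=\xi_N$ for each $s$. By the Cauchy–Schwarz inequality, for every $w\in\mathcal W$,

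$$
\|u\|\,L_\tau(w)^{1/2}\geqslant\sum_sw_s\,u'e_s\geqslant\xi_N-\Delta .
$$

On the event $\Delta\leqslant\xi_N/2$, we thus have $\inf_wL_\tau(w)\geqslant\xi_N^2/(4\|u\|^2)>0$, and

$$
0\leqslant\frac{L_\tau(\hat w)}{\inf_wL_\tau(w)}-1\leqslant16\,\frac{\|u\|^2}{\xi_N}\,\frac{\Delta}{\xi_N}. \tag{A9}
$$

The factor $\|u\|^2/\xi_N$ has mean one and hence is $O_p(1)$. This proves the reduction.

*Step* 2: *the inner products at the limiting parameters.* We show that

$$
\Delta^*=\max_s\max_{v\in\{\varepsilon,u\}}|v'e_s^*-E(v'e_s^*)|
$$

satisfies $\Delta^*/\xi_N=o_p(1)$. Condition on $b$, and fix $s$ and $v$. Write $e_s^*=a+P\varepsilon$ with $P=P_s^*$, so that $R_s=\|a\|^2+\sigma^2\mathrm{tr}(P^2)$. Both choices of $v$ have the form $c+B\varepsilon$, where $B$ is $I_N$ or $\sum_rw_r^*P_r^*$, and $c$ is $0$ or $E(u)$. In either case $B$ is symmetric, $\|B\|\leqslant1$ by (3), and $\|c\|^2\leqslant\xi_N\leqslant R_s$. Now

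$$
v'e_s^*=c'a+d'\varepsilon+\varepsilon'H\varepsilon,\qquad d=Pc+Ba,\qquad H=(BP+PB)/2.
$$

We have $\|H\|\leqslant1$. Multiplication by $B$ does not increase the Frobenius norm, so $\mathrm{tr}(H^2)\leqslant\mathrm{tr}(P^2)$. Therefore

$$
\|d\|^2+2\sigma^2\mathrm{tr}(H^2)\leqslant2\|c\|^2+2\|a\|^2+2\sigma^2\mathrm{tr}(P^2)\leqslant4R_s. \tag{A10}
$$

In an orthonormal eigenbasis of $H$, the centred variable $Q=v'e_s^*-E(v'e_s^*)$ becomes $\sum_i\{\alpha_ig_i+\lambda_i(g_i^2-1)\}$, where the $g_i$ are independent standard normal variables. Here $|\lambda_i|\leqslant\sigma^2$, and $\sum_i(\alpha_i^2+2\lambda_i^2)\leqslant4\sigma^2R_s$ by (A10). For a standard normal $g$ and $|\lambda|\leqslant1/4$,

$$
\log E\exp\{\alpha g+\lambda(g^2-1)\}=\frac{\alpha^2}{2-4\lambda}-\lambda-\frac12\log(1-2\lambda)\leqslant\alpha^2+2\lambda^2,
$$

because $-x-\log(1-x)\leqslant x^2$ for $|x|\leqslant1/2$. Hence $E\exp(tQ)\leqslant\exp(4\sigma^2R_st^2)$ for $|t|\leqslant1/(4\sigma^2)$.

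For $0<\delta\leqslant1$, apply Markov's inequality with $t=\pm\delta\xi_N/(8\sigma^2R_s)$, and sum over the two signs, the two vectors $v$ and the candidates. This gives

$$
\mathrm{pr}(\Delta^*>\delta\xi_N\mid b)\leqslant4\sum_s\exp\{-\delta^2\xi_N^2/(16\sigma^2R_s)\}.
$$

The left-hand side is at most one and is $o_p(1)$ by (A1), so its mean over $b$ tends to zero.

*Step* 3: *the effect of estimation.* Let $\eta=\max_s\|\hat P_s-P_s^*\|$. Since $\|e_s-e_s^*\|\leqslant\eta\|y\|$ and $E(\varepsilon'e_s^*)=\sigma^2\mathrm{tr}(P_s^*)$, while $0\leqslant\mathrm{tr}(\hat P_s)\leqslant N$ by (3), the triangle inequality gives

$$
\Delta\leqslant\Delta^*+\eta\big\{(\|\varepsilon\|+\|u\|)\|y\|+\sigma^2N\big\}+N|\tau-\sigma^2|+\max_s\tau|\rho_s-\mathrm{tr}(\hat P_s)|. \tag{A11}
$$

The first term is $o_p(\xi_N)$ by Step 2. By (3), each of $\|\varepsilon\|$, $\|u\|$ and $\|y\|$ is at most $\|\mu\|+\|\varepsilon\|$, which is $O_p(N^{1/2})$ by (A6). The second term is therefore $o_p(\xi_N)$ by (A5). The third is zero.

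For the fourth, put $A_s=I_N-\hat P_s$ and $U_s=A_sZ_s$, and evaluate $\Sigma_s$ at $(\hat\theta_s,\tau)$. The last expression in (2) gives $A_s\Sigma_sA_s=\tau A_s$. Differentiating the inverse in that expression gives $\tau\,\partial P_s/\partial\theta_j=U_s\hat K_{s,j}U_s'$ at $\hat\theta_s$. By the chain rule,

$$
\tau\{\rho_s-\mathrm{tr}(\hat P_s)\}=\sum_{j=1}^{J_s}y'\hat T_{s,j}'U_s\hat K_{s,j}U_s'y. \tag{A12}
$$

Moreover,

$$
\|U_s\|\leqslant\|Z_s\|,\qquad\lambda_{\min}(\hat G_s)\,U_sU_s'\preceq A_s\Sigma_sA_s\preceq\tau I_N,
$$

so $\max_s\|U_s\|=O_p(1)$ under either alternative in (A3). By (A2) and the boundedness of the $J_s$, the fourth term in (A11) is at most $O_p(N)\max_{s,j}\|\hat T_{s,j}\|$, which is $o_p(\xi_N)$ by (A4). Thus $\Delta/\xi_N=o_p(1)$, and the theorem follows from (A9). □

*Remark* A1. Formula (7) of Zhang et al. (2014), as printed, corresponds to (A12) without the factor $\tau$ on the left. Computing $\rho_s$ from that formula multiplies the fourth term in (A11) by $\tau=O_p(1)$, so both theorems hold for that version too.

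### *Proof of Theorem* 2

Take $\tau=\hat\sigma^2$, which by (A8) is $O_p(1)$ and is positive with probability tending to one. Step 1 holds for any positive $\tau$, random or not, now with $\tilde w$ in place of $\hat w$. Step 2 does not involve $\tau$. In Step 3, the third term in (A11) becomes $N|\hat\sigma^2-\sigma^2|$, which is $o_p(\xi_N)$ by (A8), and the other bounds are unchanged. The result again follows from (A9). □

### *Details for Example* 2

Step 1 and (A10) do not use normality. Here $e_s=e_s^*$ and $\rho_s=\mathrm{tr}(P_s^*)$, so $\Delta=\Delta^*$. Independence of the errors and $\sigma^4\leqslant c_4$ give

$$
\mathrm{var}(\varepsilon'H\varepsilon)=\sum_iH_{ii}^2\,\mathrm{var}(\varepsilon_i^2)+2\sigma^4\sum_{i\neq j}H_{ij}^2\leqslant2c_4\,\mathrm{tr}(H^2).
$$

By (A10), $\mathrm{var}(Q)\leqslant2\sigma^2\|d\|^2+4c_4\mathrm{tr}(H^2)\leqslant8c_4R_s/\sigma^2$. Chebyshev's inequality then gives, for every $\delta>0$,

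$$
\mathrm{pr}(\Delta>\delta\xi_N)\leqslant\frac{16c_4}{\sigma^2\delta^2}\,\xi_N^{-2}\sum_sR_s\to0,
$$

and (A9) applies. □
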